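# A short proof of the autocorrelation formula for the CARMA(p,q)-Hawkes model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the closed-form expressions of Mercuri, Perchiazzo and Rroji for the long-run variance and autocovariance of the number of jumps of a CARMA(p,q)-Hawkes process. We centre the state and restart the count at the beginning of the observation interval. One integration by parts then gives the variance, and the autocovariance is a second difference of the variance. We also show that the additional eigenvalue conditions in the original statement can be dropped.

*Keywords:* Point processes, Hawkes, CARMA, Autocorrelation, Lyapunov equation

## 1. Introduction

Self-exciting point processes describe events that arrive in clusters, such as earthquakes, market orders and insurance claims. The standard model is that of Hawkes (1971), in which each event raises the intensity of later ones. When the data are counts over intervals of fixed length, the model can be fitted by matching autocorrelations, and this calls for explicit formulas. Da Fonseca and Zaatour (2014) provide them for the exponential kernel, where the autocorrelation always decreases with the lag.

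Mercuri, Perchiazzo and Rroji (2024), henceforth MPR, obtain richer shapes by giving the intensity continuous-time autoregressive moving average (CARMA) dynamics. Their main result is a closed form for the long-run autocovariance and variance of the counts, and hence for their autocorrelation (Propositions 6 and 7 and Remark 4, in the numbering of the arXiv version, which we use throughout). The proof applies Dynkin's formula to monomials in the state $X_t$ and the total count $N_t$. The moments of $N_tX_t$ and $N_t^2$ grow with $t$, so they are expanded into integrals of matrix exponentials whose growing parts must be cancelled. This is done once for the covariance and again for the variance.

Two other lines of work bear on these formulas. The first treats general kernels. Hawkes (1971) finds the spectrum of the stationary process, and Bacry et al. (2012) express its covariance through the resolvent of the kernel by a martingale representation. Hillairet and Réveillac (2023) give a resolvent formula for the process started with no history. To reach the result of MPR from these, one must still find the resolvent, evaluate the convolution integrals and handle the passage to the long run. The second line derives differential equations for moments, as in Cui et al. (2020). The closest work to ours is Boumezoued (2016, Proposition 4 of the arXiv version), who uses integration by parts to obtain a matrix equation for the uncentred second moments of the state and the total count. Our Lemma 1 is a centred form of that calculation.

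In this paper we shorten the proof by two choices. First, we subtract the long-run means and count only the jumps inside the observation interval. No growing term then appears, and the variance is read from a triangular system of three linear equations. Second, we compute the variance first and deduce the covariance by polarization, so that no two-time moment has to be calculated. The only probabilistic input is the definition of the intensity. We need no generator, resolvent, Fourier transform, stochastic isometry or stationary version of the process.

The individual tools are classical. The Lyapunov equation is familiar from Lévy-driven CARMA models (see Brockwell 2001), and so is the link between covariances of counts and the variance-time curve (see Cox and Lewis 1966). Our contribution is the short route they give to the result of MPR, under fewer hypotheses.

Section 2 recalls the model and centres it. Section 3 proves the formulas, Section 4 works out two examples and Section 5 concludes. The appendices contain a routine moment bound and the entries of the matrices used by MPR.

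## 2. CARMA(p,q)-Hawkes model

### 2.1. Definition and stability

Let $p>q\ge0$ and $\mu>0$. Let $\mathbf A$ be the $p\times p$ companion matrix with ones on the superdiagonal and last row $[-a_p,\dots,-a_1]$. Put $\mathbf e=[0,\dots,0,1]^\top$ and $\mathbf b=[b_0,\dots,b_{p-1}]^\top$, with $b_j=0$ for $j>q$. We call a matrix *stable* if all its eigenvalues have negative real part. Its exponential then decays at an exponential rate.

**Definition 1.** A CARMA(p,q)-Hawkes process started at $x\in\mathbb R^p$ is a counting process $N$, with $N_0=0$, whose intensity is

$$
\lambda_t=\mu+\mathbf b^\top X_{t-},\qquad dX_t=\mathbf AX_t\,dt+\mathbf e\,dN_t,\qquad X_0=x. \tag{1}
$$

As usual (Brémaud 1981), saying that $\lambda$ is the intensity means that

$$
\mathbb E\int_0^\infty\xi_s\,dN_s=\mathbb E\int_0^\infty\xi_s\lambda_s\,ds \tag{2}
$$

for every non-negative predictable process $\xi$.

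**Assumption 1.** Throughout the paper: i) the kernel $h(t):=\mathbf b^\top e^{\mathbf At}\mathbf e$ is non-negative; ii) $\mathbf A$ is stable and $\int_0^\infty h(t)\,dt=-\mathbf b^\top\mathbf A^{-1}\mathbf e<1$; iii) $\mu+\mathbf b^\top e^{\mathbf At}x\ge0$ for all $t\ge0$.

**Remark 1.** MPR take $x=0$, for which iii) is automatic, and also require distinct eigenvalues. Every state reached from $0$ satisfies iii). Given the history up to a time $t_0$, the subsequent process is again of the form (1), started at $X_{t_0}$. Our results therefore also cover the conditional moments considered in their proofs.

MPR assume in addition that $\tilde{\mathbf A}:=\mathbf A+\mathbf e\mathbf b^\top$ is stable. This always holds.

**Proposition 1.** *The matrix $\tilde{\mathbf A}$ is stable.*

*Proof.* Suppose that $\tilde{\mathbf A}y=zy$ with $y\ne0$ and $\operatorname{Re}z\ge0$. Then $y=(\mathbf b^\top y)(z\mathbf I-\mathbf A)^{-1}\mathbf e$, so $\mathbf b^\top y\neq0$. Multiplying by $\mathbf b^\top$ gives

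$$
1=\mathbf b^\top(z\mathbf I-\mathbf A)^{-1}\mathbf e=\int_0^\infty e^{-zt}h(t)\,dt .
$$

The right-hand side has modulus at most $\int_0^\infty h(t)\,dt<1$, a contradiction. ∎

All expectations below are finite. Indeed, Appendix A shows that for some constant $K$,

$$
|X_t|\le K(1+N_t),\qquad \lambda_t\le K(1+N_{t-}),\qquad \mathbb E(1+N_t)^2\le e^{3Kt}. \tag{3}
$$

### 2.2. Centred dynamics and first moments

Define

$$
\mathbf m:=-\mu\tilde{\mathbf A}^{-1}\mathbf e,\qquad \ell:=\mu+\mathbf b^\top\mathbf m,\qquad Y_t:=X_t-\mathbf m,\qquad M_t:=N_t-\int_0^t\lambda_s\,ds .
$$

Substituting $dN=\lambda\,dt+dM$ in (1) gives

$$
dY_t=\tilde{\mathbf A}Y_t\,dt+\mathbf e\,dM_t,\qquad dN_t-\ell\,dt=\mathbf b^\top Y_t\,dt+dM_t. \tag{4}
$$

By (2) and (3), $\mathbb E[M_t]=0$. Taking expectations in (4), we obtain $\mathbb E[Y_t]=e^{\tilde{\mathbf A}t}Y_0$. Hence, as $t\to\infty$,

$$
\ell_t:=\mu+\mathbf b^\top\mathbb E[X_t]\to\ell,\qquad \mathbb E[N_{t+\tau}-N_t]=\int_t^{t+\tau}\ell_s\,ds\to\ell\tau. \tag{5}
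$$

## 3. Autocovariance and autocorrelation of a CARMA(p,q)-Hawkes process

For $\tau,\delta\ge0$, the quantities to be computed are

$$
\begin{aligned}
Var(\tau)&:=\lim_{t\to\infty}\mathsf{Var}(N_{t+\tau}-N_t),\\
Cov(\tau,\delta)&:=\lim_{t\to\infty}\mathsf{Cov}(N_{t+\tau}-N_t,\;N_{t+2\tau+\delta}-N_{t+\tau+\delta}).
\end{aligned}
$$

Both will be expressed through a single vector $\mathbf v$, defined by

$$
\mathbf P:=\ell\int_0^\infty e^{\tilde{\mathbf A}r}\mathbf e\mathbf e^\top e^{\tilde{\mathbf A}^\top r}\,dr,\qquad \mathbf v:=\mathbf P\mathbf b+\ell\mathbf e. \tag{6}
$$

Integrating the derivative of the integrand shows that $\mathbf P$ solves the Lyapunov equation

$$
\tilde{\mathbf A}\mathbf P+\mathbf P\tilde{\mathbf A}^\top+\ell\,\mathbf e\mathbf e^\top=\mathbf 0. \tag{7}
$$

### 3.1. Long-run variance and covariance

Fix $t\ge0$. Let $Z_u:=N_{t+u}-N_t-\ell u$ be the centred count restarted at time $t$, and put

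$$
P_s:=\mathbb E[Y_sY_s^\top],\qquad G(u):=\mathbb E[Y_{t+u}Z_u],\qquad V(u):=\mathbb E[Z_u^2].
$$

**Lemma 1.** *We have $G(0)=0$, $V(0)=0$ and*

$$
P_s'=\tilde{\mathbf A}P_s+P_s\tilde{\mathbf A}^\top+\ell_s\,\mathbf e\mathbf e^\top, \tag{8}
$$

$$
G'(u)=\tilde{\mathbf A}G(u)+P_{t+u}\mathbf b+\ell_{t+u}\mathbf e, \tag{9}
$$

$$
V'(u)=2\mathbf b^\top G(u)+\ell_{t+u}. \tag{10}
$$

*Proof.* The initial values follow from $Z_0=0$. By (4),

$$
dW=\mathbf DW\,du+\mathbf k\,dM,\qquad\text{where}\quad
W_u:=\begin{bmatrix}Y_{t+u}\\ Z_u\end{bmatrix},\quad
\mathbf D:=\begin{bmatrix}\tilde{\mathbf A}&0\\ \mathbf b^\top&0\end{bmatrix},\quad
\mathbf k:=\begin{bmatrix}\mathbf e\\ 1\end{bmatrix},
$$

and $M$, $N$, $\lambda$ are read at time $t+u$. The paths of $W$ have finite variation and jump by $\mathbf k$ at each event. Pathwise integration by parts gives

$$
\begin{aligned}
d(WW^\top)&=dW\,W_-^\top+W_-\,dW^\top+\mathbf k\mathbf k^\top dN\\
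&=\big(\mathbf DWW^\top+WW^\top\mathbf D^\top+\lambda\,\mathbf k\mathbf k^\top\big)\,du+\big(\mathbf kW_-^\top+W_-\mathbf k^\top+\mathbf k\mathbf k^\top\big)\,dM .
\end{aligned}
$$

The coefficient of $dM$ is predictable. By (3), its product with $\lambda$ is integrable with respect to $d\mathbb P\,du$ on bounded time intervals, so by (2) its integral against $dM$ has mean zero. Thus $\Sigma(u):=\mathbb E[W_uW_u^\top]$ satisfies

$$
\Sigma'=\mathbf D\Sigma+\Sigma\mathbf D^\top+\ell_{t+u}\mathbf k\mathbf k^\top .
$$

The upper left block, with $t=0$, is (8). The upper right block is (9), and the lower right block is (10). ∎

**Proposition 2.** *The long-run variance exists and equals*

$$
Var(\tau)=\ell\tau+2\,\mathbf b^\top\tilde{\mathbf A}^{-2}\big(e^{\tilde{\mathbf A}\tau}-\mathbf I-\tilde{\mathbf A}\tau\big)\mathbf v. \tag{11}
$$

*Proof.* Solve (8). By (5), the stability of $\tilde{\mathbf A}$ and dominated convergence,

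$$
P_s=e^{\tilde{\mathbf A}s}P_0e^{\tilde{\mathbf A}^\top s}+\int_0^s\ell_{s-r}\,e^{\tilde{\mathbf A}r}\mathbf e\mathbf e^\top e^{\tilde{\mathbf A}^\top r}dr\longrightarrow\mathbf P\qquad(s\to\infty).
$$

Hence $v_s:=P_s\mathbf b+\ell_s\mathbf e\to\mathbf v$. Solving (9) and then (10) gives

$$
V(\tau)=\int_0^\tau\ell_{t+u}\,du+2\,\mathbf b^\top\int_0^\tau\!\!\int_0^u e^{\tilde{\mathbf A}(u-r)}v_{t+r}\,dr\,du .
$$

As $t\to\infty$, we have $\ell_{t+u}\to\ell$ and $v_{t+u}\to\mathbf v$ uniformly in $u\geq0$. Therefore $V(\tau)$ tends to the right-hand side of (11). Finally, $\mathsf{Var}(N_{t+\tau}-N_t)=V(\tau)-(\mathbb E Z_\tau)^2$, and $\mathbb EZ_\tau\to0$ by (5). ∎

**Proposition 3.** *The long-run covariance exists and equals*

$$
Cov(\tau,\delta)=\mathbf b^\top\tilde{\mathbf A}^{-2}\big(e^{\tilde{\mathbf A}\tau}-\mathbf I\big)^2e^{\tilde{\mathbf A}\delta}\,\mathbf v. \tag{12}
$$

*Proof.* Let $n_1,n_2,n_3$ be the counts in three consecutive intervals of lengths $\tau,\delta,\tau$, starting at $t$. By bilinearity,

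$$
2\,\mathsf{Cov}(n_1,n_3)=\mathsf{Var}(n_1+n_2+n_3)-\mathsf{Var}(n_1+n_2)-\mathsf{Var}(n_2+n_3)+\mathsf{Var}(n_2).
$$

Each term on the right is the variance of the count in a single interval. Letting $t\to\infty$ gives

$$
2\,Cov(\tau,\delta)=Var(2\tau+\delta)-2\,Var(\tau+\delta)+Var(\delta).
$$

This second difference removes the affine part of (11) and turns its exponential into $(e^{\tilde{\mathbf A}\tau}-\mathbf I)^2e^{\tilde{\mathbf A}\delta}$. ∎

**Remark 2.** For $\tau>0$, the long-run autocorrelation of two counts separated by a gap $\delta$ is the ratio of (12) to (11). For consecutive intervals and lag $d\ge1$ it is

$$
\rho_\tau(d)=\frac{Cov(\tau,(d-1)\tau)}{Var(\tau)} .
$$

MPR write this ratio with the gap $d-1$, which is the same when $\tau=1$.

To see that the denominator is positive, put $\psi(u):=\mathbf b^\top e^{\tilde{\mathbf A}u}\mathbf e$. Variation of constants gives $\psi=h+h*\psi$, so $\psi=\sum_{n\ge1}h^{*n}\ge0$ and $\ell=\mu(1+\int_0^\infty\psi)>0$. By (6),

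$$
\gamma(u):=\mathbf b^\top e^{\tilde{\mathbf A}u}\mathbf v=\ell\Big(\psi(u)+\int_0^\infty\psi(u+r)\psi(r)\,dr\Big)\ge0 .
$$

Hence $Var(\tau)=\ell\tau+2\int_0^\tau(\tau-u)\gamma(u)\,du\geq\ell\tau$. The function $\gamma$ agrees with the covariance density in Bacry et al. (2012, Proposition 2).

### 3.2. The formulas in half-vectorized form

It remains to check that (11) and (12) are the expressions stated by MPR. This amounts to writing (7) in coordinates.

For a symmetric $p\times p$ matrix $S$, let $vlt(S)$ be the vector that lists its lower triangle column by column, and put $\tilde{\mathbf e}:=vlt(\mathbf e\mathbf e^\top)$. The matrices $\tilde{\tilde{\mathbf A}}$, $\mathbf B$ and $\tilde{\mathbf C}$ of MPR are determined by the following identities, for all symmetric $S$ and all $y\in\mathbb R^p$ (see Appendix B):

$$
\begin{aligned}
\tilde{\tilde{\mathbf A}}\,vlt(S)&=vlt\big(\tilde{\mathbf A}S+S\tilde{\mathbf A}^\top\big),\\
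\mathbf B\,vlt(S)&=S\mathbf b,\\
\tilde{\mathbf C}y&=vlt\big(\mu\,\mathbf ey^\top+\mu\,y\mathbf e^\top+(\mathbf b^\top y)\,\mathbf e\mathbf e^\top\big).
\end{aligned} \tag{13}
$$

Since $e^{\tilde{\tilde{\mathbf A}}t}vlt(S)=vlt(e^{\tilde{\mathbf A}t}Se^{\tilde{\mathbf A}^\top t})\to0$ for every $S$, the matrix $\tilde{\tilde{\mathbf A}}$ is stable. This hypothesis of MPR is therefore automatic too, and we may define

$$
\eta:=\mathbf b^\top\tilde{\mathbf A}^{-1}\mathbf e,\qquad 
\mathbf w:=\mathbf B\tilde{\tilde{\mathbf A}}^{-1}\big(\tilde{\mathbf e}-\tilde{\mathbf C}\tilde{\mathbf A}^{-1}\mathbf e\big).
$$

**Proposition 4** (Propositions 6 and 7 of MPR). *Under Assumption 1 alone,*

$$
Cov(\tau,\delta)=\mathbf b^\top\tilde{\mathbf A}^{-1}\big[e^{\tilde{\mathbf A}\tau}-\mathbf I\big]e^{\tilde{\mathbf A}\delta}g_\infty(\tau),
$$

$$
\begin{aligned}
Var(\tau)={}&(1-\eta)(1-2\eta)\mu\tau+2\mu^2\eta\tau\,\mathbf b^\top\tilde{\mathbf A}^{-2}\mathbf e+2\mu\tau\,\mathbf b^\top\tilde{\mathbf A}^{-1}\mathbf w\\
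&-2\,\mathbf b^\top\tilde{\mathbf A}^{-1}\big[e^{\tilde{\mathbf A}\tau}-\mathbf I\big]h_\infty(0),
\end{aligned}
$$

*where*

$$
\begin{aligned}
g_\infty(\tau)&:=\big(\mathbf I-e^{\tilde{\mathbf A}\tau}\big)\tilde{\mathbf A}^{-1}\mu\big[\eta\mathbf e-\mathbf e+\mu\eta\tilde{\mathbf A}^{-1}\mathbf e+\mathbf w\big],\\
h_\infty(0)&:=-\mu(1-\eta)\tilde{\mathbf A}^{-1}\mathbf e+\mu^2\eta\tilde{\mathbf A}^{-2}\mathbf e+\mu\tilde{\mathbf A}^{-1}\mathbf w .
\end{aligned}
$$

*Proof.* Put $S:=\mathbf P+\mathbf m\mathbf m^\top$. From (7), $\tilde{\mathbf A}\mathbf m=-\mu\mathbf e$ and $\ell=\mu+\mathbf b^\top\mathbf m$, we get

$$
\tilde{\mathbf A}S+S\tilde{\mathbf A}^\top=-(\mu+\mathbf b^\top\mathbf m)\,\mathbf e\mathbf e^\top-\mu\,\mathbf e\mathbf m^\top-\mu\,\mathbf m\mathbf e^\top .
$$

By (13) this reads $\tilde{\tilde{\mathbf A}}\,vlt(S)=-\mu\tilde{\mathbf e}-\tilde{\mathbf C}\mathbf m$, so $S\mathbf b=-\mu\mathbf w$. Since $\mathbf b^\top\mathbf m=-\mu\eta$ and $\ell=\mu(1-\eta)$,

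$$
\mathbf v=S\mathbf b-(\mathbf b^\top\mathbf m)\mathbf m+\ell\mathbf e=-\mu\big[\eta\mathbf e-\mathbf e+\mu\eta\tilde{\mathbf A}^{-1}\mathbf e+\mathbf w\big].
$$

It follows that $g_\infty(\tau)=(e^{\tilde{\mathbf A}\tau}-\mathbf I)\tilde{\mathbf A}^{-1}\mathbf v$ and $h_\infty(0)=-\tilde{\mathbf A}^{-1}\mathbf v$. Moreover, the first three terms of the stated variance add up to $\ell\tau-2\tau\,\mathbf b^\top\tilde{\mathbf A}^{-1}\mathbf v$. The two formulas are thus (12) and (11). ∎

## 4. Application to two models

We solve (7) by hand for the two models that MPR simulate.

### 4.1. The Hawkes process

Take $p=1$, $b_0=\alpha$ and $a_1=\beta$, and put $\theta:=\beta-\alpha>0$. Then $\tilde{\mathbf A}=-\theta$, $\ell=\mu\beta/\theta$, $\mathbf P=\ell/(2\theta)$ and $\mathbf v=\ell(2\beta-\alpha)/(2\theta)$. Propositions 2 and 3 give

$$
Var(\tau)=\frac{\mu\beta^3}{\theta^3}\,\tau-\frac{\mu\beta\alpha(2\beta-\alpha)}{\theta^4}\big(1-e^{-\theta\tau}\big),
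$$

$$
Cov(\tau,\delta)=\frac{\mu\beta\alpha(2\beta-\alpha)}{2\theta^4}\big(1-e^{-\theta\tau}\big)^2e^{-\theta\delta}.
$$

These are the formulas of Da Fonseca and Zaatour (2014).

### 4.2. CARMA(3,1)-Hawkes process

Put $c_1:=a_1$, $c_2:=a_2-b_1$ and $c_3:=a_3-b_0$, so that the last row of $\tilde{\mathbf A}$ is $[-c_3,-c_2,-c_1]$. Then $\ell=\mu a_3/c_3$. Since $\tilde{\tilde{\mathbf A}}$ is invertible, (7) has a unique symmetric solution. With $\sigma:=\ell/\big(2(c_1c_2-c_3)\big)$, substitution shows that

$$
\mathbf P=\sigma\begin{bmatrix}c_1/c_3&0&-1\\0&1&0\\-1&0&c_2\end{bmatrix},\qquad
\mathbf v=\begin{bmatrix}\sigma b_0c_1/c_3\\ \sigma b_1\\ \ell-\sigma b_0\end{bmatrix}.
$$

The autocorrelation now follows from (11) and (12) using only $3\times3$ matrices.

## 5. Conclusion

In this paper we derive the long-run variance of the counts of a CARMA(p,q)-Hawkes process from one linear equation for the centred state and the restarted count. The autocovariance follows by polarization, and a change of coordinates gives the formulas of MPR. The result holds for every admissible initial state, with no distinctness assumption on the eigenvalues and no separate stability assumption on $\tilde{\mathbf A}$ or $\tilde{\tilde{\mathbf A}}$. Section 3.1 does not use the companion form, so (11) and (12) hold for any matrix-exponential kernel that satisfies Assumption 1.

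## References

Bacry, E., Dayri, K., Muzy, J.-F., 2012. Non-parametric kernel estimation for symmetric Hawkes processes. Application to high frequency financial data. *European Physical Journal B* 85, 157. arXiv:1112.1838.

Boumezoued, A., 2016. Population viewpoint on Hawkes processes. *Advances in Applied Probability* 48, 463–480. arXiv:1504.06563.

Brémaud, P., 1981. *Point Processes and Queues: Martingale Dynamics*. Springer, New York.

Brockwell, P.J., 2001. Lévy-driven CARMA processes. *Annals of the Institute of Statistical Mathematics* 53, 113–124.

Cox, D.R., Lewis, P.A.W., 1966. *The Statistical Analysis of Series of Events*. Methuen, London.

Cui, L., Hawkes, A., Yi, H., 2020. An elementary derivation of moments of Hawkes processes. *Advances in Applied Probability* 52, 102–137.

Da Fonseca, J., Zaatour, R., 2014. Hawkes process: fast calibration, application to trade clustering, and diffusive limit. *Journal of Futures Markets* 34, 548–579.

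Hawkes, A.G., 1971. Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58, 83–90.

Hillairet, C., Réveillac, A., 2023. Explicit correlations for the Hawkes processes. arXiv:2304.02376.

Mercuri, L., Perchiazzo, A., Rroji, E., 2024. A Hawkes model with CARMA(p,q) intensity. *Insurance: Mathematics and Economics* 116, 1–26. arXiv:2208.02659.

## Appendix A. Proof of the moment bound

We have $X_t=e^{\mathbf At}x+\int_{(0,t]}e^{\mathbf A(t-s)}\mathbf e\,dN_s$, and $e^{\mathbf At}$ is bounded for $t\ge0$. This gives the first two inequalities in (3).

Let $T_n$ be the time of the $n$-th event and put $\phi_n(t):=\mathbb E(1+N_{t\wedge T_n})^2\le(1+n)^2$. At an event, $(1+N)^2$ increases by $2N_{s-}+3\le3(1+N_{s-})$. Hence (2) gives

$$
\phi_n(t)\le1+3K\,\mathbb E\int_0^{t\wedge T_n}(1+N_{s-})^2\,ds\le1+3K\int_0^t\phi_n(s)\,ds .
$$

By Gronwall's inequality, $\phi_n(t)\le e^{3Kt}$. Monotone convergence as $n\to\infty$ proves the third inequality, and shows in particular that the process does not explode.

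## Appendix B. Entries of the matrices in Section 3.2

For symmetric $S$ we have $(\tilde{\mathbf A}S+S\tilde{\mathbf A}^\top)_{ij}=(\tilde{\mathbf A}S)_{ij}+(\tilde{\mathbf A}S)_{ji}$, where

$$
(\tilde{\mathbf A}S)_{ij}=S_{i+1,j}\quad(i<p),\qquad(\tilde{\mathbf A}S)_{pj}=\sum_{k=1}^p(b_{k-1}-a_{p+1-k})S_{kj}.
$$

These are the coefficients that MPR compute in the proof of their Lemma 1 and collect in $\tilde{\tilde{\mathbf A}}$. Their general display of the blocks $L^{j,i}$ has an index misprint. The non-zero entry should be $b_{i-1}-a_{p+1-i}$, doubled when $j=p$, as in that proof and in their example with $p=3$.

Row $i$ of $\mathbf B$ carries $b_{j-1}$ at the position of $S_{ij}=S_{ji}$ in $vlt(S)$, for $j=1,\dots,p$, and zeros elsewhere.

The entry $S_{pj}$ occupies position $j\big(p-\frac{j-1}2\big)$ of $vlt(S)$. By (13), the entry of $\tilde{\mathbf C}y$ in this position is $\mu y_j$ for $j<p$ and $2\mu y_p+\mathbf b^\top y$ for $j=p$, and all its other entries vanish. These are the matrices $\mathbf B$ and $\tilde{\mathbf C}$ displayed by MPR.
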